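# Grow Slowly: Budget Policies for Synthetic Data Bootstrapping When the Reward Has Several Peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative bootstrapping, a generator is repeatedly refitted on those of its own samples that pass a reward filter. Yang et al. (2025) showed that the number $n_t$ of retained samples should grow exponentially when the reward is a single Gaussian bump. We ask how it should grow when the expected reward has several peaks. For their Gaussian generator with maximum likelihood updates, we show that each iteration is an exactly reversible Markov step, with $n_t$ acting as an inverse temperature. A nondecreasing policy converges to the optimal reward if and only if $n_t\to\infty$ and $\sum_t\rho^{2n_t}=\infty$, for an explicit $\rho<1$. Every polynomial and every exponential policy therefore fails to converge. With total budget $C$, the smallest reward gap of a nondecreasing policy is $C^{-\min\{1,\beta\}}$ up to logarithms, for an explicit $\beta>0$. One policy attains this rate without knowing the reward. An exponential policy tuned to both the reward and the budget attains only the exponent $\beta/(1+\beta)$.

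## 1 Introduction

Many post-training pipelines repeat three steps: sample from the current model, keep the samples a verifier accepts, and fine-tune on them (Zelikman et al., 2022; Dong et al., 2023). Yang et al. (2025) asked how a budget should be divided among the iterations. For a Gaussian generator and a Gaussian-shaped reward, they proved that exponential growth is optimal. Under more general assumptions of gradient-domination type, they showed that all increasing policies converge.

In both settings sampling noise only does harm. A task may, however, admit several kinds of solution of unequal quality. The expected reward then has several local maxima, and noise is the only thing that can move the generator away from an inferior one. This raises a question: **which budget policies find the best peak, and at what cost?**

We answer it for the Gaussian generator of Yang et al., in every dimension, without changing their algorithm.

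- In Section 3.2 we show that the iteration is exactly reversible for every sample size and every integrable reward, and give its stationary law.
- Theorem 4.1 characterizes the nondecreasing policies that converge to the optimal reward. The threshold is logarithmic growth, and the critical case is included.
- Theorem 4.2 determines the best reward gap under a budget, up to logarithms, and attains it with an explicit policy.
- Theorem 4.3 shows that constant, polynomial and exponential policies all lose a power of the budget, however they are tuned.

## 2 Related Work

**Iterative Bootstrapping.** The model and the three policy classes come from Yang et al. (2025). Ferbach et al. (2024) study curated retraining with infinitely many samples. Yi et al. (2025) and Sheen and Zhou (2026) give finite-sample analyses of verified retraining in linear regression. These works do not address passage between competing peaks.

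**Simulated Annealing.** For Metropolis-type chains on a finite set, Hajek (1988) proved a series criterion for convergence. Catoni (1992) identified the optimal finite-horizon exponent as a ratio of energy to depth. The form of our criterion and the definition of $\beta$ are theirs. For Langevin diffusions, logarithmic cooling is treated by Holley et al. (1989), Zitt (2008) and Fournier and Tardif (2021).

Those theorems do not cover bootstrapping, which has a continuous state space, steps of order one, state-dependent non-Gaussian noise, and no Metropolis correction. The budget problem also differs, because a step at inverse temperature $n$ costs $n$. Tuned exponential schedules attain the optimal exponent in Catoni's setting, but not in ours.

**Sample Size as Temperature.** The analogy itself is old. Lande (1976, 1985) approximated the mean phenotype of a population of size $N$ by a diffusion with constant noise. He obtained a stationary density proportional to the $2N$-th power of mean fitness, and computed times between peak shifts. Our results show that, for the chain studied here, the exponent $2n$ at peaks and passes needs no diffusion approximation. Smith et al. (2018) use a similar analogy for batch sizes in stochastic gradient descent.

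## 3 Problem Formulation and Preliminary Analysis

### 3.1 Problem Formulation

The generator is $\mathcal N(\theta,I_d)$; any fixed nonsingular covariance reduces to this by a linear change of variables. Given a reward $\mathcal R:\mathbb R^d\to[0,1]$, put
$$r(\theta)=\mathbb E_{x\sim\mathcal N(\theta,I_d)}\mathcal R(x),\qquad r^*=\sup_\theta r(\theta).$$
A *policy* $\pi=(n_t)_{t\ge0}$ is a deterministic sequence of positive integers. Iteration $t$ has three steps.

> - **Generation.** Draw samples from $\mathcal N(\theta_t,I_d)$.
> - **Selection.** Keep each sample $x$ with probability $\mathcal R(x)$, until $n_t$ have been kept.
> - **Update.** Let $\theta_{t+1}$ be the maximum likelihood estimate, which is the mean of the kept samples.

The kept samples are independent, with density $Q_\theta(x)\propto\mathcal R(x)e^{-|x-\theta|^2/2}$ at $\theta=\theta_t$. Let $P_n$ be the transition kernel of an iteration of size $n$, and $p_n$ its density. The *reward gap* is
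$$\Delta(\pi,T)=r^*-\mathbb E\,r(\theta_T).$$

### 3.2 Exact Reversibility

**Theorem 3.1 (Stationary Law).** *Suppose $0<\int\mathcal R<\infty$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors with average $\bar\xi$, and set*
$$b_n(\theta)=\mathbb E\prod_{j=1}^n\mathcal R(\theta+\xi_j-\bar\xi).$$
*Then $P_n$ is reversible with respect to the probability density $\mu_n\propto r^nb_n$, and is positive semidefinite on $L^2(\mu_n)$.*

The proof is in Appendix A.1. The factor $b_n$ is complicated in general, but we will see that it is comparable to $r^n$ at critical points of $r$. Peaks and the passes between them therefore carry weight $r^{2n}$. This is why the results below involve only values of $r$.

## 4 Main Theoretical Results

**Assumptions.** Throughout this section we assume:

1. $\mathcal R(x)=\exp\big(g(x)-|x|^2/(2\kappa^2)\big)$ for some $\kappa>0$ and some Lipschitz function $g$.
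2. All critical points of $r$ are nondegenerate. There are at least two local maxima, and their values are distinct.

The choice $g=0$ is the reward of Yang et al. Every finite mixture of translates of that reward satisfies the first assumption.

**Peaks and Passes.** There are finitely many local maxima, or *peaks*, $z_0,\dots,z_k$. Order them so that $r_i=r(z_i)$ satisfies $r^*=r_0>r_1>\dots>r_k$. For $i\ge1$, the *pass height* is
$$s_i=\sup_\gamma\min_{\theta\in\gamma}r(\theta)\in(0,r_i),$$
where $\gamma$ ranges over continuous paths from $z_i$ to $z_0$. Define
$$\rho=\min_{i\ge1}\frac{s_i}{r_i},\qquad\beta=\min_{i\ge1}\frac{\log(r^*/r_i)}{\log(r_i/s_i)}.$$

**Theorem 4.1 (Convergence Criterion).** *Let $\mathbb E|\theta_0|^2<\infty$ and let $\pi$ be nondecreasing. Then $\Delta(\pi,T)\to0$ if and only if*
$$n_t\to\infty\qquad\text{and}\qquad\sum_{t\ge0}\rho^{2n_t}=\infty.$$
*If either condition fails, then $\liminf_T\Delta(\pi,T)>0$.*

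For example, $n_t=\lceil a\log(t+2)\rceil$ converges exactly when $0<a\le1/(2\log(1/\rho))$. The criterion excludes all three of the following classes, where $a\ge1$ and $\alpha,u>0$.

> - **Constant:** $n_t=\lfloor a\rfloor$.
> - **Polynomial:** $n_t=\lfloor a(1+t)^\alpha\rfloor$.
> - **Exponential:** $n_t=\lfloor a(1+u)^t\rfloor$.

**Reward and Cost.** We now impose a budget. Let $\theta_0\sim\mathcal N(\bar\theta,\sigma_0^2I_d)$, for any fixed $\bar\theta$ and $0<\sigma_0\le1$. This rules out a start that is guaranteed to lie in the best basin. For a class $\Pi$ of policies, set
$$\Delta_\Pi(C)=\inf\Big\{\Delta(\pi,T):\ \pi\in\Pi,\ T\ge1,\ \sum_{t<T}n_t\le C\Big\}.$$
The policy and the horizon may depend on both $C$ and $\mathcal R$. Charging for rejected samples as well changes the expected cost by at most a constant factor (Appendix A.3), so it changes none of the rates. The notation $\tilde\Theta$ hides powers of $\log C$ as $C\to\infty$.

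**Theorem 4.2 (Optimal Budget Exponent).** *For the class of all nondecreasing policies,*
$$\Delta_{\mathrm{nondec}}(C)=\tilde\Theta\big(C^{-\min\{1,\beta\}}\big).$$
*With $H=\lceil\log^2C\rceil$, the following policy attains this rate.*

1. *Use each of the sizes $2,3,\dots,H$, in order, for $\lfloor C/(2H^2)\rfloor$ iterations.*
2. *Finish with $H$ iterations of size $\lfloor C/(2H)\rfloor$.*

Informally, the generator escapes over the pass of peak $i$ at rate $(s_i/r_i)^{2n}$. Escapes cease once this rate falls below $1/C$, and the peak keeps the mass $(r_i/r^*)^{2n}$ it has at that moment. For the worst peak this mass is $C^{-\beta}$.

**Theorem 4.3 (Best Tuned Standard Policies).**
$$\Delta_{\mathrm{const}}(C)=\Theta\Big(\frac1{\log C}\Big),\qquad\Delta_{\mathrm{poly}}(C)=C^{-o(1)},\qquad\Delta_{\mathrm{exp}}(C)=\tilde\Theta\big(C^{-\beta/(1+\beta)}\big).$$

Exponential growth remains the best of the three classes. But $\beta/(1+\beta)<\min\{1,\beta\}$ for every $\beta>0$, so it is suboptimal for every reward satisfying our assumptions. One growth rate must serve two purposes: a small $u$ leaves time to find the best peak, and a large $u$ gives large final samples.

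**Example.** Let $d=1$ and $\mathcal R(x)=\frac12e^{-(x-3)^2/2}+\frac14e^{-(x+3)^2/2}$. Then $r(\theta)\propto e^{-(\theta-3)^2/4}+\frac12e^{-(\theta+3)^2/4}$, which gives $\rho\approx0.29$ and $\beta\approx0.56$. The critical growth is about $0.41\log t$. The optimal budget exponent is about $0.56$, against $0.36$ for the best exponential policy.

## 5 Conclusion

When the reward has several peaks, the budget policy determines which peak is found as well as how accurately it is located. Many very small iterations find the best peak, and a few very large ones locate it. Doing these in order is optimal among nondecreasing policies, up to logarithms.

The results have limits. Reversibility uses the fixed-covariance Gaussian family and the full maximum likelihood update, and we make no claim for partial gradient steps or neural generators. The lower bounds do not cover non-monotone or adaptive policies, or restarts. Constants depend on the reward, the dimension and the initial law. We report no experiments.

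## Appendix A: One Iteration

### A.1 Proof of Theorem 3.1

Let $X_1,\dots,X_n$ be independent $\mathcal N(\theta,I_d)$ vectors. Their mean is independent of the residuals $X_j-\bar X$, whose joint law does not depend on $\theta$. The law of the kept samples is obtained by reweighting with $\prod_j\mathcal R(X_j)/r(\theta)^n$. Integrating out the residuals gives
$$p_n(\theta,x)=\Big(\frac n{2\pi}\Big)^{d/2}e^{-n|x-\theta|^2/2}\,\frac{b_n(x)}{r(\theta)^n}.$$
Since $r\le1$ and $\int b_n\le\int\mathcal R$, the function $r^nb_n$ is integrable. Finally,
$$\mu_n(\theta)p_n(\theta,x)\propto b_n(\theta)\,e^{-n|x-\theta|^2/2}\,b_n(x),$$
which is a symmetric positive semidefinite kernel. ∎

### A.2 Notation and Basic Estimates

From now on the assumptions of Section 4 hold. Constants $c,K>0$ may change from line to line. They never depend on the sample size, the number of iterations, the budget or the policy. We write $\asymp$ for equality up to such constants, and $\epsilon_n$ for any bound of the form $Ke^{-cn}$.

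Put
$$q=\frac{\kappa^2}{1+\kappa^2},\qquad U=\log\frac{r^*}r,\qquad\Lambda(\theta)=\frac{|\theta|^2}2-U(\theta).$$
The $Q_\theta$ form an exponential family with log-partition function $\Lambda$. So $Q_\theta$ has mean $m(\theta)=\theta-\nabla U(\theta)$ and covariance $\nabla^2\Lambda(\theta)$.

If $X\sim Q_\theta$, the density of $X-q\theta$ is proportional to $\exp\big(g(q\theta+y)-g(q\theta)-|y|^2/(2q)\big)$. Uniformly in $\theta$, it therefore equals
$$\exp\big(-|y|^2/(2q)+O(1+|y|)\big).\tag{1}$$
It follows that $m(\theta)=q\theta+O(1)$, that $cI_d\preceq\nabla^2\Lambda\preceq KI_d$, and that
$$\int|x|^2P_n(\theta,dx)\le q|\theta|^2+K.\tag{2}$$
In particular $\nabla U(\theta)=(1-q)\theta+O(1)$. With nondegeneracy, this shows that the critical set $\mathcal Z$ is finite and that
$$|\nabla U(\theta)|\ge c\operatorname{dist}(\theta,\mathcal Z),\qquad U(\theta)\asymp|\theta-z_0|^2,\qquad r^*-r(\theta)\asymp\min\{1,|\theta-z_0|^2\}.\tag{3}$$

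Let $\Lambda^*$ be the convex conjugate of $\Lambda$, and define
$$W(x)=\Lambda^*(x)-\tfrac12|x|^2,\qquad V=U+W,\qquad I(\theta,x)=W(x)-U(\theta)+\tfrac12|x-\theta|^2.$$
The map $m=\nabla\Lambda$ is a bi-Lipschitz diffeomorphism, and $\nabla^2W$ is bounded. Moreover $I(\theta,x)$ is the Bregman divergence of $\Lambda^*$ between $x$ and $m(\theta)$. Hence
$$I(\theta,x)\asymp|x-m(\theta)|^2,\qquad W(m(\theta))=U(\theta)-\tfrac12|\nabla U(\theta)|^2,\qquad\nabla W(m(\theta))=\nabla U(\theta).\tag{4}$$
Since $W(\theta)-U(\theta)=I(\theta,\theta)$, we also get
$$U\circ m\le U-\tfrac12|\nabla U|^2,\qquad2U\le V\le2U+K|\nabla U|^2,\qquad V(\theta)\asymp|\theta-z_0|^2.\tag{5}$$

The next lemma is a uniform version of the saddlepoint formula of Daniels (1954).

**Lemma A.1.** *We have $p_n(\theta,x)=n^{d/2}\psi_n(x)e^{-nI(\theta,x)}$, where $\psi_n\asymp1$ and $\psi_{n'}\le(1+K/n)\psi_n$ for all $n'\ge n$.*

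*Proof.* Let $y=m^{-1}(x)$. Exponential tilting gives $p_n(\theta,x)=p_n(y,x)e^{-nI(\theta,x)}$. So $\psi_n(x)$ is the density at $0$ of $n^{-1/2}\sum_j(X_j-x)$, where the $X_j\sim Q_y$ are independent.

By (1), the density of $X_1-x$ lies between fixed multiples of two fixed Gaussian densities. This gives $\psi_n\asymp1$ for any bounded range of $n$. Let $\chi$ and $\Sigma$ be the characteristic function and covariance of $X_1-x$. The lower density bound gives $|\chi(\xi)|\le e^{-c\min\{1,|\xi|^2\}}$. The upper bound gives $\int|\chi|^2\le K$ and bounded moments.

The cubic term of $\log\chi$ at $0$ is purely imaginary. Hence, for $|\xi|\le c\sqrt n$,
$$\operatorname{Re}\big[\chi(\xi/\sqrt n)^n\big]=e^{-\xi^\top\Sigma\xi/2}+O\big(n^{-1}e^{-c|\xi|^2}\big).$$
For $n\ge2$, the remaining frequencies contribute at most $\epsilon_n$ to the Fourier inversion integral. Thus $\psi_n(x)=\det(2\pi\Sigma)^{-1/2}+O(1/n)$ uniformly in $x$, and both claims follow. ∎

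Comparing with Appendix A.1, we see that $\mu_n$ is proportional to $w_n=\psi_ne^{-nV}$. By (5), $\int w_n\asymp n^{-d/2}$. With $J(\theta,x)=W(\theta)+W(x)+\frac12|x-\theta|^2$, we obtain
$$\mu_n\asymp n^{d/2}e^{-nV},\qquad\mu_n(\theta)p_n(\theta,x)\asymp n^de^{-nJ(\theta,x)},\qquad\mu_n(V\ge a)\le Kn^{d/2}e^{-(n-1)a}.\tag{6}$$
Reversibility and the bound $p_n\le Kn^{d/2}$ give
$$p_n(\theta,\cdot)\le Ke^{nV(\theta)}\mu_n.\tag{7}$$
The same bound shows that an iteration ends within $cn^{-1/2}$ of $z_0$ with probability at most $1/2$. By (3), every policy therefore satisfies
$$\Delta(\pi,T)\ge c/n_{T-1}.\tag{8}$$

**Landscape.** Set $v_i=2U(z_i)=V(z_i)$. For $i\ge1$ set
$$h_i=2\log(r_i/s_i),\qquad\zeta_i=\log(r^*/s_i)=\tfrac12(v_i+h_i),\qquad h=\max_ih_i.$$
Then $\rho^2=e^{-h}$ and $\beta=\min_{i\ge1}v_i/h_i$.

Let $D_i$ be the component of $\{U<\zeta_i\}$ containing $z_i$. It does not contain $z_0$. Call $i$ a *trap* if $z_i$ is the highest peak in $D_i$. If $D_i$ contains a higher peak $z_j$, then $s_j=s_i$, so $h_j>h_i$ and $v_j<v_i$. Hence any index attaining $h$ or $\beta$ is a trap.

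**Cores.** The symmetric matrix $\nabla m(z_i)=I_d-\nabla^2U(z_i)$ has eigenvalues in $(0,1)$. Fix small disjoint closed balls $A_i$ centered at the peaks, and $\lambda<1$, such that on $A_i$
$$|m(\theta)-z_i|\le\lambda|\theta-z_i|,\qquad V(\theta)-v_i\asymp|\theta-z_i|^2.$$
We also require $A_i\subset D_i$ for $i\ge1$. By Lemma A.1 and (6),
$$P_n(\theta,A_i^c)\le\epsilon_n\quad(\theta\in A_i),\qquad\mu_n(A_i)\asymp e^{-nv_i}.\tag{9}$$
Let $\nu_i$ be the uniform law on the ball of radius $n^{-1/2}$ about $z_i$. Then $\nu_i\le Ke^{nv_i}\mu_n$, so by stationarity
$$\nu_iP_n^L\le Ke^{nv_i}\mu_n\qquad\text{for all }L\ge0.\tag{10}$$

### A.3 Generation Cost

Iteration $t$ generates $n_t\,\mathbb E[1/r(\theta_t)]$ samples on average. Let $a=1-q^2$ and $\Psi(\theta)=e^{a|\theta|^2/2}$. Since $a>1-q$, we have $1/r\le K\Psi$. Jensen's inequality and (1) give
$$P_n\Psi(\theta)\le P_1\Psi(\theta)\le K\exp\Big(K|\theta|+\frac{aq^2|\theta|^2}{2(1-aq)}\Big)\le\tfrac12\Psi(\theta)+K,$$
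because $q^2<1-aq$. For the Gaussian initial law, $\mathbb E\Psi(\theta_0)<\infty$ since $a\sigma_0^2<1$. Hence $\mathbb E[1/r(\theta_t)]\le K$ for every policy and every $t$.

## Appendix B: Many Iterations of One Size

**Lemma B.1 (Reaching a Peak).** *Fix $\delta>0$ and a compact set $\mathcal K$ containing the cores. There are an integer $M$ and a Borel map $\iota:\mathcal K\to\{0,\dots,k\}$, equal to $i$ on $A_i$, such that for all $n$ and all $\theta\in\mathcal K$,*
$$P_n^M(\theta,\cdot)\ge ce^{-\delta n}\nu_{\iota(\theta)},\qquad V(\theta)\ge v_{\iota(\theta)}+c|\theta-z_{\iota(\theta)}|^2.$$

*Proof.* Give a finite sequence $(y_l)$ the cost $\sum_lI(y_l,y_{l+1})$. Starting from $y_0=\theta$, iterate $m$, which costs nothing. By (3) and (5), the step lengths and the distance to $\mathcal Z$ tend to zero. So the orbit converges to a critical point $z$.

If $z$ is a peak, jump to it at arbitrarily small cost. Otherwise jump, at arbitrarily small cost, to a nearby point where $U<U(z)$, and repeat. There are finitely many critical values, so we reach a peak $z_i$ at total cost below $\delta/2$. If $\theta$ lies in a core, this peak is its center. If $\theta$ is not a peak, then $U(z_i)<U(\theta)$.

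The cost stays below $\delta/2$ when $y_0$ varies in a small neighborhood. Cover each core by finitely many such neighborhoods. Cover the closure of the rest of $\mathcal K$ by finitely many on which, in addition, $\inf U>U(z_i)$. This defines $\iota$ and gives the second inequality.

Pad the sequences to a common length $M$ by repeating the final peak. Apply Lemma A.1 and integrate over balls of radius $n^{-1/2}$ about the intermediate points. On the support of $\nu_{\iota(\theta)}$, the $M$-step density is then at least $cn^{d/2}e^{-n\delta/2-K\sqrt n}$. ∎

Let $\operatorname{Var}$ and $\langle\cdot,\cdot\rangle$ refer to $\mu_n$, and put
$$\mathcal E(f)=\langle f,(1-P_n)f\rangle=\tfrac12\iint(f(\theta)-f(x))^2\mu_n(\theta)p_n(\theta,x)\,d\theta\,dx.$$
The next proof combines the Lyapunov method of Bakry et al. (2008) with a path argument in the manner of Holley et al. (1989). Mapping the path through $m$ avoids any loss of powers of $n$, which is needed for the exact criterion.

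**Lemma B.2 (Variance Inequality).** *Fix $\delta>0$. For all $n$ and all $f\in L^2(\mu_n)$,*
$$\operatorname{Var}f\le Ke^{\delta n}\mathcal E(f)+K\sum_{i=1}^k\min\big\{e^{nh_i}\mathcal E(f),\ e^{-nv_i}\|f\|_\infty^2\big\}.$$
*In particular, the spectral gap of $P_n$ is at least $ce^{-nh}$.*

*Proof.* **Step 1: reduction to a compact set.** Let $\Psi=1+|\theta|^2$. We have
$$2f(\theta)f(x)\le f(\theta)^2\frac{\Psi(x)}{\Psi(\theta)}+f(x)^2\frac{\Psi(\theta)}{\Psi(x)}.$$
Integrating and using reversibility gives $\int f^2(1-P_n\Psi/\Psi)\,d\mu_n\le\mathcal E(f)$. By (2), $1-P_n\Psi/\Psi\ge c-K\mathbf 1_{\mathcal K}$ for a fixed large ball $\mathcal K$. Applying this to $f-\nu_0f$ yields
$$\operatorname{Var}f\le K\mathcal E(f)+K\int_{\mathcal K}(f-\nu_0f)^2d\mu_n.$$

**Step 2: reduction to the peaks.** Lemma B.1 and Jensen's inequality give
$$\int_{\mathcal K}(f-\nu_\iota f)^2d\mu_n\le Ke^{\delta n}\langle f,(1-P_n^M)f\rangle\le KMe^{\delta n}\mathcal E(f).$$
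Lemma B.1 and (6) also give $\mu_n(\iota=i)\le Ke^{-nv_i}$. Therefore
$$\operatorname{Var}f\le Ke^{\delta n}\mathcal E(f)+K\sum_{i\ge1}e^{-nv_i}(\nu_if-\nu_0f)^2.$$
Since $|\nu_if-\nu_0f|\le2\|f\|_\infty$, it remains to prove
$$|\nu_if-\nu_0f|\le Ke^{n\zeta_i}\mathcal E(f)^{1/2}.\tag{11}$$

**Step 3: crossing the pass.** For every $\eta>0$, the points $z_i$ and $z_0$ lie in one component of $\{U\le\zeta_i+\eta\}$. These components are nested compact connected sets, so the two points lie in one component of $\{U\le\zeta_i\}$.

By the implicit function theorem and the Morse lemma, this sublevel set is star-shaped about each of its points in a suitable local chart. It therefore contains a piecewise smooth path $\gamma:[0,1]\to\mathbb R^d$ from $z_i$ to $z_0$ with speed bounded above and below. The set $F=\gamma^{-1}(\mathcal Z)$ is finite, and (3) gives
$$G(t):=|\nabla U(\gamma(t))|\ge c\operatorname{dist}(t,F).$$

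Let $t_l=l/\lceil\sqrt n\rceil$, and let $B_l$ be the ball of radius $n^{-1/2}$ about $m(\gamma(t_l))$. By (4) and Taylor's formula, on $B_l$ we have
$$W\le\zeta_i-\tfrac12G(t_l)^2+G(t_l)n^{-1/2}+K/n\le\zeta_i-\tfrac14G(t_l)^2+K/n.$$
Consecutive centers are $O(n^{-1/2})$ apart. So on $B_l\times B_{l+1}$,
$$nJ\le2n\zeta_i-cn\operatorname{dist}(t_l,F)^2+K.$$
By (6) and Jensen's inequality, the uniform averages of $f$ over $B_l$ and $B_{l+1}$ differ by at most
$$Ke^{n\zeta_i}\,e^{-cn\operatorname{dist}(t_l,F)^2}\,\mathcal E(f)^{1/2}.$$
The middle factors have bounded sum over $l$. The first and last averages are $\nu_if$ and $\nu_0f$, so (11) follows. ∎

Write $S_j=A_0\cup\dots\cup A_j$ for the union of the best $j+1$ cores.

**Lemma B.3 (One Block).** *The following hold uniformly in $n\ge1$, $L\ge0$ and $\theta$.*

- **(a)** *For $\theta\in S_j$: $\ P_n^L(\theta,S_j^c)\le\epsilon_n$.*
- **(b)** *For $\theta$ in a fixed compact set and $L\ge e^{nh/2}$: $\ P_n^L(\theta,S_k^c)\le\epsilon_n$.*
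- **(c)** *For $j\ge1$ and $\theta\in A_j$: $\ P_n^L(\theta,S_{j-1})\ge c\min\{1,Le^{-nh}\}-\epsilon_n$.*
- **(d)** *For a trap $i$ and $\theta\in A_i$: $\ P_n^L(\theta,A_i^c)\le KLe^{-nh_i}+\epsilon_n$.*

*Proof.* By enlarging $K$, we may assume that $n$ is large. Let $\mathcal K=\{U\le a\}$, where $a$ exceeds all critical values and is large enough that $\mathcal K$ contains the cores and the compact set in (b). By (5), $m(\mathcal K)$ is a compact subset of $\{U<a\}$. So one step leaves $\mathcal K$, or leaves a given core, with probability at most $Ke^{-c_1n}$ for some $c_1>0$. Choose $\delta>0$ with $2\delta<\min\{c_1,h/2\}$, and put $\ell=\lceil e^{2\delta n}\rceil$.

Apply the splitting construction of Nummelin (1978) to Lemma B.1. At each time divisible by $M$, if the current state $\theta$ is in $\mathcal K$, toss a coin with success probability $ce^{-\delta n}$. On success, draw the state $M$ steps later from $\nu_{\iota(\theta)}$. On failure, draw it from the residual law.

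Outside an event of probability $\epsilon_n$, a chain started in $\mathcal K$ stays there until time $\ell$ and completes a successful window by then. If it starts in $A_i$, it also stays in $A_i$, so the first success draws from $\nu_i$. Together with (9), this gives two facts.

- **(F1)** $P_n^\ell(\theta,S_k^c)\le\epsilon_n$ for $\theta\in\mathcal K$.
- **(F2)** For $\theta\in A_i$ and $L\ge\ell$, the law $P_n^L(\theta,\cdot)$ is within $\epsilon_n$ in total variation of a mixture of the laws $\nu_iP_n^{L'}$ with $L-\ell\le L'\le L$.

**(a)** Let $\theta\in A_i$ with $i\le j$. For $L\le2\ell$, use (9) and a union bound. Otherwise, by (F2), it suffices to bound $\nu_iP_n^{L'}(S_i^c)$ for $L'\ge\ell$. By (10) and (6), the chain is in $\mathcal K$ at time $L'-\ell$ except with probability $\epsilon_n$. By (F1), it is then in $S_k$ at time $L'$, with a further error $\epsilon_n$. For $l>i$, (9) and (10) give $\nu_iP_n^{L'}(A_l)\le Ke^{-n(v_l-v_i)}\le\epsilon_n$.

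**(b)** Combine (F1) with (a) for $j=k$.

**(c)** For $L<2\ell$ the claim is trivial, since then $Le^{-nh}\le\epsilon_n$. Put $\Phi(L)=\nu_jP_n^L(S_{j-1})$. By (a), $\Phi(L')\ge\Phi(L)-\epsilon_n$ whenever $L'\ge L$. So (F2) gives, for $\theta\in A_j$ and $L\ge\ell$,
$$\Phi(L-\ell)-\epsilon_n\le P_n^L(\theta,S_{j-1})\le\Phi(L)+\epsilon_n.\tag{12}$$
The spectral gap, applied to $f=\mathbf 1_{A_j}$, gives
$$\int_{A_j}P_n^L(\theta,A_j^c)\,\mu_n(d\theta)=\langle f,(1-P_n^L)f\rangle\ge c\min\{1,Le^{-nh}\}\,\mu_n(A_j).$$
By (a) and (12), the integrand is at most $\Phi(L)+\epsilon_n$. Thus $\Phi(L)\ge c\min\{1,Le^{-nh}\}-\epsilon_n$ for $L\ge\ell$. For $L\ge2\ell$, apply this at $L-\ell\ge L/2$ and use the lower bound in (12).

**(d)** We first bound the stationary flux out of $D_i$. If $\theta\in D_i$ and $x\notin D_i$, the segment between them contains a point $y$ with $U(y)=\zeta_i$. Since $|\theta-y|^2+|x-y|^2\le|x-\theta|^2$,
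$$J(\theta,x)-2\zeta_i\ge I(y,\theta)+I(y,x)\ge c\big(|\theta-m(y)|^2+|x-m(y)|^2\big).$$
Because $y$ lies on the segment,
$$|\nabla U(y)|=|y-m(y)|\le\max\{|\theta-m(y)|,\ |x-m(y)|\}.$$
By (3), the critical point $z$ nearest to $y$ therefore satisfies
$$J(\theta,x)\ge2\zeta_i+c|\theta-z|^2+c|x-z|^2.$$
Using (6), integrating, and summing over $z\in\mathcal Z$, we get
$$\int_{D_i}P_n(\theta,D_i^c)\,\mu_n(d\theta)\le Ke^{-n(v_i+h_i)}.$$

Since $i$ is a trap, $\inf_{D_i\setminus A_i}V>v_i$. Hence $\mu_n(D_i\setminus A_i)\le e^{-nv_i}\epsilon_n$. A chain started from $\nu_i$ that ends outside $A_i$ either ends in $D_i\setminus A_i$ or leaves $D_i$ at some step. So (10) gives
$$\nu_iP_n^{L'}(A_i^c)\le\epsilon_n+KL'e^{-nh_i}.$$
Conclude with (F2) when $L\ge\ell$, and with (9) when $L<\ell$. ∎

## Appendix C: Proofs of the Main Theorems

A nondecreasing policy has at most one block of each integer size $n$, so the errors $\epsilon_n$ in Lemma B.3 are summable over its blocks. In particular, part (d) gives constants $n_\star$ and $c_\star>0$ such that, for every trap $i$ and all $t_0<T$,
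$$n_{t_0}\ge n_\star\ \text{ and }\ \sum_{t=t_0}^{T-1}e^{-h_in_t}\le c_\star\quad\Longrightarrow\quad\mathbb P(\theta_T\in A_i)\ge\tfrac12\mathbb P(\theta_{t_0}\in A_i).\tag{13}$$

### C.1 Proof of Theorem 4.1

**Necessity.** If $n_t$ is bounded, use (8). Suppose instead that $\sum_te^{-hn_t}<\infty$, and take a trap $i$ with $h_i=h$. For a large fixed $t_0\ge1$, (13) applies to every $T>t_0$. The transition densities are positive, so $\mathbb P(\theta_{t_0}\in A_i)>0$. Hence $\liminf_T\Delta(\pi,T)>0$.

**Sufficiency.** Let $L_n$ be the number of iterations of size $n$, and put $\omega_n=\min\{1,L_ne^{-nh}\}$. The hypothesis implies that $\sum_n\omega_n=\infty$, and that $L_n\ge e^{nh/2}$ for infinitely many $n$.

Let $x_n^j$ be the probability of lying outside $S_j$ after all iterations of size at most $n$. By (2), the laws of the $\theta_t$ are tight. Apply Lemma B.3(b) to an arbitrarily late block with $L_n\ge e^{nh/2}$, and part (a) to all later blocks. This shows that $x_n^k\to0$.

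For $j\ge1$, parts (a) and (c) give
$$x_n^{j-1}\le(1-c\omega_n)\,x_{n-1}^{j-1}+c\omega_n\,x_{n-1}^j+\epsilon_n.$$
Since $\sum\omega_n=\infty$ and $\sum\epsilon_n<\infty$, the convergence $x_n^j\to0$ implies $x_n^{j-1}\to0$. By induction, $x_n^0\to0$.

Part (a) extends this to times inside blocks, so $\mathbb P(\theta_t\in A_0)\to1$. The cores can be chosen arbitrarily small. Thus $\theta_t\to z_0$ in probability, and $\Delta(\pi,T)\to0$. ∎

### C.2 Two Finite-Budget Estimates

From here on, $\theta_0$ has the Gaussian law of Section 4.

**Lemma C.1 (Mass Left Behind).** *Let $i$ attain $\beta$, let $\pi$ be nondecreasing, and let $N\ge n_\star$. If*
$$\sum_{t<T:\ n_t>N}e^{-h_in_t}\le c_\star,$$
*then $\Delta(\pi,T)\ge cN^{-K}e^{-Nv_i}$.*

*Proof.* Let $t_0$ be the number of iterations $t<T$ with $n_t\le N$. By (13), it suffices to show that $\mathbb P(\theta_{t_0}\in A_i)\ge cN^{-K}e^{-Nv_i}$. This is clear if $t_0=0$. Otherwise put $n=n_{t_0-1}\le N$.

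Since $V\ge0$, Lemma A.1 gives $w_{n_{t+1}}\le(1+K/n_t)w_{n_t}$. We need this only when the size changes, and $\prod_{l\le N}(1+K/l)\le KN^K$. Applying detailed balance at each step therefore gives
$$w_{n_0}(y_0)\prod_{t<t_0}p_{n_t}(y_t,y_{t+1})\ \ge\ cN^{-K}\,w_n(y_{t_0})\prod_{t<t_0}p_{n_t}(y_{t+1},y_t).$$
The product on the right describes a chain started at $y_{t_0}$ that uses the sizes in reverse order. By (2), if this chain starts in $A_i$, it ends in a fixed large ball $\mathcal K$ with probability at least $1/2$.

Integrate over all paths with $y_0\in\mathcal K$ and $y_{t_0}\in A_i$. The right side is at least $cN^{-K}n^{-d/2}e^{-nv_i}$. The left side is at most $K\,\mathbb P(\theta_{t_0}\in A_i)$, because $w_{n_0}\le K$ and the initial density is bounded below on $\mathcal K$. ∎

Suppose a nondecreasing policy uses no size more than $L$ times before $T$, where $1\le L\le C$. Then the lemma applies with $N=h_i^{-1}\log L+O(1)$, and gives
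$$\Delta(\pi,T)\ge cL^{-\beta}(\log C)^{-K}.\tag{14}$$

For the matching upper bound we use Lemma B.2 as a weak Poincaré inequality (Röckner and Wang, 2001). Zitt (2008) applied such inequalities to annealing diffusions.

**Lemma C.2 (A Slow Start Suffices).** *Fix $\eta>0$ and let $H=\lceil\log^2C\rceil$. Suppose a nondecreasing policy with $\sum_{t<T}n_t\le C$ satisfies the following.*

- *It starts at size $2$ and uses each of the sizes $2,\dots,H$ at least $2L$ times, for an integer $L\ge C^\eta$.*
- *Its last $H$ sizes are all at least $\bar n$, where $\bar n>H$.*

*Then, for large $C$,*
$$\Delta(\pi,T)\le KL^{-\beta}(\log C)^K+K/\bar n.$$

*Proof.* Let $N=\lceil\Gamma\log L\rceil$, with a constant $\Gamma$ chosen in Step 2. For large $C$ we have $N\le H$. Put $L'=L/\log^2L$.

**Step 1: tracking the stationary law.** We claim that, at the end of the block of size $N$, the law of the chain is within $KN(L')^{-\beta}$ of $\mu_N$ in total variation. Markov kernels contract total variation. So it suffices to bound by $K(L')^{-\beta}$ the error of the first block and each of the errors
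$$e_n=\|\mu_{n-1}P_n^{2L}-\mu_n\|_{\mathrm{TV}},\qquad3\le n\le N.$$
By (7) and the spectral gap, the first block has error at most $\mathbb E\min\{1,Ke^{2V(\theta_0)-cL}\}\le Ke^{-cL}$.

For $n\ge3$, let $f=\mu_{n-1}/\mu_n$. By (5) and (6), $f\le Ke^V$ and $\|f\|_{L^2(\mu_n)}\le K$. The density of $\mu_{n-1}P_n^{2L}$ with respect to $\mu_n$ is $P_n^{2L}f$. If $e^{nh}\le L'$, the spectral gap gives $e_n\le Ke^{-c\log^2L}$, which suffices.

Otherwise $n\ge c\log L$. By (6), for a large constant $a$, the function $f\mathbf 1_{\{V>a\}}$ has $L^1(\mu_n)$ norm at most $KL^{-\beta}$. It remains to treat $f_1=f\mathbf 1_{\{V\le a\}}$, which is bounded by a constant.

Apply Lemma B.2 with $\delta=1/(2\Gamma)$, so that $e^{\delta n}\le KL'$. For each $i$, either $e^{nh_i}\le L'$ or $e^{-nv_i}\le e^{-n\beta h_i}\le(L')^{-\beta}$. Hence every bounded $\varphi$ satisfies
$$\operatorname{Var}\varphi\le KL'\,\mathcal E(\varphi)+K(L')^{-\beta}\|\varphi\|_\infty^2.$$
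Since $P_n$ is positive semidefinite, $\operatorname{Var}(P_n\varphi)\le\operatorname{Var}\varphi-\mathcal E(\varphi)$. Also $\|P_n\varphi\|_\infty\le\|\varphi\|_\infty$. Iterating gives
$$\operatorname{Var}(P_n^L\varphi)\le\big(e^{-cL/L'}+K(L')^{-\beta}\big)\|\varphi\|_\infty^2\le K(L')^{-\beta}\|\varphi\|_\infty^2.$$
For $|\varphi|\le1$, reversibility and the Cauchy–Schwarz inequality now give
$$|\operatorname{Cov}(\varphi,P_n^{2L}f_1)|=|\operatorname{Cov}(P_n^L\varphi,P_n^Lf_1)|\le K(L')^{-\beta}.$$
This proves the claim.

**Step 2: locating the best peak.** Let $t_0$ be the time at which the block of size $N$ ends. By Step 1, (6) and (9), the chain is in $A_0$ at all times from $t_0$ to $T$, except with probability
$$KN(L')^{-\beta}+KTe^{-cN}.$$
Here $c$ does not depend on $\Gamma$. Since $T\le C\le L^{1/\eta}$, a large $\Gamma$ makes the second term $O(L^{-\beta})$.

For $t\ge t_0$, put $y_t=\mathbb E\big[|\theta_t-z_0|^2\,;\ \theta_{t_0},\dots,\theta_t\in A_0\big]$. The contraction on $A_0$ gives $y_{t+1}\le\lambda^2y_t+K/n_t$. Applying this over the last $H$ iterations yields
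$$y_T\le K\lambda^{2H}+K/\bar n\le K/\bar n.$$
The lemma follows from (3). ∎

### C.3 Proof of Theorem 4.2

Under budget $C$, no size is used more than $C$ times, and $n_{T-1}\le C$. The lower bound follows from (14) and (8).

The stated policy costs at most $C$, and is nondecreasing for large $C$. It satisfies Lemma C.2 with $L\asymp C/H^2$ and $\bar n\asymp C/H$. This gives the upper bound. ∎

### C.4 Proof of Theorem 4.3

Throughout, $i$ is an index attaining $\beta$.

**Exponential policies.** Put $L=\min\{T,\lceil1/u\rceil\}$. Since $(1+u)^{\lceil1/u\rceil}\ge2$, no size is used more than $L$ times. Since $(1+u)^{L-1}\le e$, the last $L$ sizes are all at least $n_{T-1}/(2e)$. Hence $n_{T-1}\le2eC/L$. By (14) and (8),
$$\Delta(\pi,T)\ge c(\log C)^{-K}\max\{L^{-\beta},L/C\}\ge c(\log C)^{-K}C^{-\beta/(1+\beta)}.$$

For the upper bound, take $a=2$ and $u=C^{-1/(1+\beta)}$. Let $T$ be the largest integer with $2(1+u)^T\le uC$. The cost is at most $C$. For large $C$, each of the sizes $2,\dots,H$ is used at least $c/(uH)$ times, and the last $H$ sizes are at least $cuC$. Lemma C.2 bounds the gap by
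$$K(\log C)^K\Big(u^\beta+\frac1{uC}\Big)=2K(\log C)^KC^{-\beta/(1+\beta)}.$$

**Constant policies.** Let the size be $n$. If $n>n_\star$ and $Ce^{-h_in}\le c_\star$, then Lemma C.1 with $N=n_\star$ gives $\Delta\ge c$. Otherwise $n\le K\log C$, and (8) gives $\Delta\ge c/\log C$.

For the upper bound, take $n=\lfloor\log C/(2h)\rfloor$ and $T=\lfloor C/n\rfloor$. The spectral gap is at least $c/\sqrt C$. By (7), the total variation distance between the law of $\theta_T$ and $\mu_n$ is at most
$$\mathbb E\min\big\{1,\ Ke^{nV(\theta_0)-c\sqrt C/\log C}\big\}=O(1/C).$$
By (3), (5) and (6), $\int(r^*-r)\,d\mu_n\le K/n$. So $\Delta\le K/\log C$.

**Polynomial policies.** Suppose that, for some $\eta>0$ and arbitrarily large $C$, a polynomial policy of cost at most $C$ has gap at most $C^{-\eta}$. Take $N=\lfloor\eta\log C/(2v_i)\rfloor$. The conclusion of Lemma C.1 then fails for large $C$, so
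$$\sum_{t<T:\ n_t>N}e^{-h_in_t}>c_\star.$$
Sizes above $2h_i^{-1}\log C$ contribute at most $1/C$ to this sum. Every other term is at most $e^{-h_iN}$. Hence, for a fixed $\eta'\in(0,1)$, at least $C^{\eta'}$ iterations have size at most $2h_i^{-1}\log C$.

It follows that $aC^{\eta'\alpha}\le K\log C$. Since $a\ge1$ and $T\le C$,
$$n_{T-1}\le aC^\alpha\le(K\log C)^{1/\eta'}.$$
By (8), this contradicts $\Delta\le C^{-\eta}$ for large $C$. Therefore $\Delta_{\mathrm{poly}}(C)=C^{-o(1)}$. ∎
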